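# How many common directions are needed: a nearly tight trade-off for deterministic span methods under a trace bound

Claude

*Autonomous unpublished manuscript*

**Abstract**
Limited-memory methods form each iterate from a few stored vectors. We determine, up to logarithmic factors, what this restriction costs on $\sigma$-strongly convex functions whose curvature is at most $\sigma I+B$ for a fixed unknown matrix $B\succeq0$ with $\operatorname{tr}B\le\kappa\sigma$. This class contains regularized logistic regression. We consider deterministic gradient-span methods that combine at most $m\ge3$ stored vectors per iteration and may minimize exactly over their span. In the worst case over all dimensions, the best such method needs $\tilde\Theta(\sqrt{\kappa/m}+\kappa^{1/3})$ iterations to halve the optimality gap. The upper bound is attained by a common-directions method whose window of recent gradients removes the influence of about $m/2$ leading eigenvalues of $B$, however large they are. The lower bound holds with exact arithmetic, exact values and gradients, unlimited scalar computation, and free choice of the $m$ vectors from the entire history. Thus, in this model, the conjugate gradient method has no counterpart for general functions of the class: short recurrences need $\tilde\Omega(\kappa^{1/2})$ iterations, while long ones need only $O(\kappa^{1/3})$.

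**Keywords** Smooth optimization · Limited-memory method · Subspace minimization · Oracle complexity · Lower bound

**Mathematics Subject Classification** 90C25 · 90C60 · 90C06 · 65K05

## 1 Introduction

We study the problem

$$\min_{w\in\mathbf R^n}\ f(w) \tag{1}$$

for a smooth and $\sigma$-strongly convex $f$. A common-directions method keeps a matrix $P_k$ of $m$ columns built from past information, and it obtains the next iterate by minimizing $f$ along these columns. Wang, Lee, and Lin [22] keep all past gradients, whereas Lee, Wang, and Lin [12] keep a bounded number of vectors. Our question is how the number of iterations must depend on $m$.

The usual theory cannot answer it. If $\nabla f$ is $\rho$-Lipschitz, two well-chosen directions already give the complexity $O(\sqrt{\rho/\sigma}\log(1/\epsilon))$ [12], and no number of directions improves this order [18]. Experiments show large differences nonetheless. On one logistic regression problem in [12, Table 3], accelerated gradient takes 4145 iterations, the worst-case optimal common-directions method takes 265, and the method with all gradients takes 37.

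A finer problem class is suggested by the constant $\rho$ used in those experiments [12, Eq. (57)], which is really a bound on a trace. The objectives there have curvature between $\sigma I$ and $\sigma I+B$ for a fixed matrix $B$, and $\rho=\sigma+\operatorname{tr}B$. We therefore consider all functions with such curvature bounds and $\operatorname{tr}B\le\kappa\sigma$.

Let $N(\kappa,m)$ be the number of iterations that the best deterministic gradient-span method needs to halve the optimality gap on this class, in every dimension. In each iteration the method may combine $m$ stored vectors and minimize exactly over their span; see Definition 1. We prove, for $\kappa\ge2$ and $m\ge3$, that

$$c\left(\kappa^{1/3}+\frac{\sqrt{\kappa/m}}{\log^5\kappa}\right)\le N(\kappa,m)\le C\left(\kappa^{1/3}+\sqrt{\kappa/m}\right) \tag{2}$$

with absolute constants $c,C>0$. Up to logarithms, $m$ directions therefore buy a factor $\sqrt m$ and no more. The gain stops at $m\approx\kappa^{1/3}$, where $m$ is as large as the iteration count itself.

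On quadratics, memory is irrelevant in exact arithmetic: conjugate gradients uses three vectors and produces the same iterates as the method with all gradients. Nonlinear conjugate gradients, L-BFGS, and limited-memory subspace methods are all attempts to retain some of this property for other functions. By (2), every method in our model with bounded $m$ falls short of full memory by a power of $\kappa$ in the worst case.

### 1.1 Related work and our contributions

Subspace minimization as a route to acceleration goes back to Nemirovski; see [17, 18]. Our upper bound uses the momentum vector and potential of accelerated methods [6, 9, 12, 19], with a weight computed from the observed decrease as in [20]. Kuruzov, Dorofeev, and Gasnikov [11] recently determined how long a window, or how fast a forgetting rate, is needed to reach the rate $\sqrt{\rho/\sigma}$ with a memory fixed in advance. We ask how far below that rate memory can go, and we allow every deterministic rule for managing the memory.

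For quadratics, the insensitivity of conjugate gradients to a few large eigenvalues is classical [2]. Liu et al. [13] proved nearly matching cube-root bounds for quadratics under a trace bound, and extended their algorithm to functions with Lipschitz Hessians. Related gains for linear classification appear in [10] and the works cited there. We do not claim the exponent $1/3$ as new. Our subject is the dependence on $m$.

Lower bounds are known for short recurrences with prescribed coefficients [1], which exclude conjugate gradients and line searches. Rounding errors are known to delay conjugate gradients [8], and Musco, Musco, and Sidford [16] bound the degree of polynomials that are stable under such errors. That work motivated our construction, although our methods make no errors. Trade-offs between queries and bits of memory have been proved for nonsmooth convex optimization and for feasibility problems [4, 14, 15]. They allow more general algorithms than we do, but concern different problems.

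This paper makes two contributions.

1. Our main result, Theorem 2, is a lower bound for all deterministic methods with $m$ directions and an exact oracle. The difficulty is that an exact oracle must answer repeated and arbitrarily close queries consistently. We construct a smooth convex function that nevertheless acts on the method like a source of independent errors.
2. Theorem 1 shows that a window of recent gradients and one momentum vector attain this bound up to logarithms. Its global rate depends on the individual eigenvalues of $B$ and requires no continuity of the Hessian.

The construction combines Whitney-type interpolation [23] that uses few data points at each location, as in [7], with the binary rebuilding scheme of Bentley and Saxe [3]. It also uses a ball-merging argument of the kind found in [21], and Nesterov's tridiagonal quadratic [19].

### 1.2 Notations and assumptions

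Norms are Euclidean for vectors and spectral for matrices, and $\operatorname{Lip}(F)$ is the Lipschitz constant of a map $F$. We write $w^*$ for the minimizer, $f^*=f(w^*)$, and $g_k=\nabla f(w_k)$. The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants. A tilde hides powers of $\log\kappa$.

**Assumption 1** The function $f$ is differentiable, and there are $\sigma>0$ and a symmetric $B\succeq0$ such that for all $x,w$,

$$\frac\sigma2\|x-w\|^2\le f(x)-f(w)-\nabla f(w)^\top(x-w)\le\frac12(x-w)^\top(\sigma I+B)(x-w).$$

We denote the eigenvalues of $M=\sigma I+B$ by $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=\sigma$ for $i>n$. The class $\mathcal F(\sigma,\kappa)$ consists of the functions, in all dimensions, that satisfy Assumption 1 with $\operatorname{tr}B\le\kappa\sigma$.

**Definition 1** An *$m$-direction method* starts at $w_0=0$ and is given $f(w_0)$ and $g_0$. It keeps an archive of vectors, initially $\{g_0\}$. In iteration $k=0,1,\dots$ it does the following.

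1. It selects at most $m$ archived vectors as the columns of $P_k$, and a nonempty affine subspace $\mathcal A_k\subseteq\operatorname{range}(P_k)$.
2. It receives $w_{k+1}=\arg\min_{w\in\mathcal A_k}f(w)$, $f(w_{k+1})$, and $g_{k+1}$.
3. It archives $w_{k+1}$, $g_{k+1}$, and at most $m$ linear combinations of $g_{k+1}$ and the columns of $P_k$.

All choices are arbitrary deterministic functions of $\sigma,\kappa,n$ and of everything received so far, including the coordinates of all vectors.

Taking $\mathcal A_k$ to be a single point gives an ordinary first-order query. The definition covers accelerated gradient, nonlinear conjugate gradients, and L-BFGS with a scalar initial matrix. An exact line search counts as one iteration, as does each trial of an inexact one. It also covers the subspaces [12, Eqs. (33) and (56)] with exactly solved subproblems. It does not cover randomization, Hessian queries, or coordinatewise scaling.

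Formally, $N(\kappa,m)$ is the least $T\ge1$ for which some $m$-direction method satisfies $f(w_T)-f^*\le\frac12(f(w_0)-f^*)$ throughout $\mathcal F(\sigma,\kappa)$. By scaling, it does not depend on $\sigma$.

### 1.3 Organization

Section 2 gives the method and its rate, and Sect. 3 gives the lower bound and the trade-off (2). Section 4 discusses empirical risk minimization and distributed optimization. Section 5 concludes. The proofs are collected in the Appendix.

## 2 A limited-memory method whose rate improves with memory

Algorithm 1 adds a window of recent gradients to the three columns of [12, Eq. (56)]. It needs $\sigma$, but no information about $B$. Started at $w_0=0$, it is an $m$-direction method that stores only $O(m)$ vectors.

---

**Algorithm 1:** Common directions with a gradient window and momentum

Given $w_0$, $\sigma$, and $m\ge3$, set $v_0=w_0$. For $k=0,1,\dots$, while $g_k\ne0$:

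1. Let $P_k=[w_k,v_k,g_k,g_{k-1},\dots,g_{k-m+3}]$, omitting negative indices.
2. Let $w_{k+1}$ minimize $f$ over $\operatorname{range}(P_k)$.
3. Set
$$\alpha_k=\frac{\sqrt{2\sigma\,(f(w_k)-f(w_{k+1}))}}{\|g_k\|},\qquad v_{k+1}=(1-\alpha_k)v_k+\alpha_k\Big(w_k-\frac{g_k}\sigma\Big).$$

---

If the algorithm stops, we set all later iterates equal to $w^*$.

**Theorem 1** *Under Assumption 1, for every integer $r$ with $1\le r\le(m-1)/2$ and every $k\ge0$, Algorithm 1 satisfies*

$$f(w_k)-f^*\le2\exp\left(-2\Big\lfloor\frac k{2r}\Big\rfloor\sum_{i=1}^r\sqrt{\frac\sigma{\lambda_i}}\right)\big(f(w_0)-f^*\big). \tag{3}$$

For $r=1$ this is the usual accelerated rate. For larger $r$, the quantity $\sqrt{\sigma/\lambda_1}$ is replaced by the average of $\sqrt{\sigma/\lambda_i}$ over $i\le r$. Making half of these eigenvalues arbitrarily large, starting from the top, costs at most a factor of two in the exponent. The algorithm computes no eigenvectors. The gain comes from the orthogonality of the gradients in the window, which prevents them from all lying in the directions of large curvature.

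**Corollary 1** *Let $f\in\mathcal F(\sigma,\kappa)$, $0<\epsilon<1$, and let $r$ be an integer with $1\le r\le(m-1)/2$. Algorithm 1 reduces the optimality gap by the factor $\epsilon$ within*

$$2r+\sqrt{1+\kappa/r}\,\log(2/\epsilon)$$

*iterations. For $\kappa\ge1$, the best $r$ gives $O\big((\kappa^{1/3}+\sqrt{\kappa/m})\log(2/\epsilon)\big)$.*

## 3 A lower bound for all methods with $m$ directions

One might hope to do better by storing approximate eigenvectors, by revisiting old directions, or by running conjugate gradients on very small finite differences. In the worst case, none of these gains more than logarithmic factors.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $1\le m\le T$, $\sigma>0$, and*

$$\kappa\ge C\,mT^2\log^9(2T).$$

*For every $m$-direction method there is an infinitely differentiable $f\in\mathcal F(\sigma,\kappa)$, in dimension $O(mT^2\log^2(2T))$, such that*

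$$f(x)-f^*>\tfrac12\big(f(w_0)-f^*\big)\qquad\text{for all }x\in\operatorname{span}(g_0,\dots,g_T). \tag{4}$$

Thus even a final minimization over all the collected gradients cannot rescue the method.

The hard function is a quadratic plus a very small smooth perturbation, and the proof has three stages.

First, we build the perturbation while the method runs. It is arranged so that the run becomes a Krylov process with an independent error in each product, in which each step reads only $m+O(\log T)$ stored vectors.

Second, we give the quadratic eigenvalues of size about $\tau^{-2}$ and multiplicity about $m\tau$, for every dyadic $\tau\le T$. In $\tau$ steps the process reads too few vectors to cancel the errors in these eigenspaces. Its recurrence must therefore be stable on $[0,\tau^{-2}]$ over windows of length $\tau$. Each scale adds only about $m$ to the trace, up to logarithms.

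Third, a Poisson integral combines the scales. It shows that near the bottom of the spectrum, $T$ steps achieve no more than a polynomial of degree $O(\log^3T)$.

Together with Corollary 1 and the classical quadratic example, Theorem 2 gives the trade-off.

**Theorem 3** *For all $\kappa\ge2$ and $m\ge3$, the bounds (2) hold.*

In particular, accelerated gradient, which needs no subspace minimization, is optimal up to logarithms among methods with bounded $m$. Attaining $\tilde O(\kappa^{1/3})$ iterations requires $m=\tilde\Omega(\kappa^{1/3})$.

Because the archive is unlimited, the lower bound also applies when the vector operations are spread unevenly over the run.

**Corollary 2** *Let $\kappa\ge2$. Suppose that a deterministic method starts at $0$, evaluates $f$ and $\nabla f$ there and at $T\ge1$ further points, and forms all its vectors from gradients by at most $W$ operations $(u,v)\mapsto au+bv$. If it halves the optimality gap throughout $\mathcal F(\sigma,\kappa)$, then*

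$$T\,(T+W)\ge c\,\kappa/\log^{10}\kappa .$$

## 4 Empirical risk minimization and distributed optimization

Consider

$$f(w)=\frac12\|w\|^2+\sum_{i=1}^l\phi_i(x_i^\top w), \tag{5}$$

where each $\phi_i$ is convex with a $\hat\rho$-Lipschitz derivative. Logistic regression and the squared-hinge support vector machine have this form. With $X=[x_1,\dots,x_l]$, Assumption 1 holds for

$$\sigma=1,\qquad B=\hat\rho XX^\top,\qquad\kappa=\hat\rho\sum_i\|x_i\|^2.$$

As explained in [12, Sects. 5.2 and 8], caching $X^\top P_k$ and $P_k^\top P_k$ allows the subproblem to be solved without further products with $X$. An iteration of Algorithm 1 then uses one product with $X$ and one with $X^\top$. With distributed data it uses one round of communicating an $n$-dimensional vector, in addition to the short messages of the subproblem. For exactly solved subproblems, Corollary 1 therefore lowers the guarantee of [12] on these costs from $O(\sqrt\kappa\log(1/\epsilon))$ by a factor of order $\min\{\sqrt m,\kappa^{1/6}\}$.

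The experiments in [12, Table 4] are consistent with this scaling. Raising the loss weight from $1$ to $1000$ multiplies $\kappa$ by $1000$. On all six datasets, it multiplies the iteration count of the full-memory method by at most $10.3$, whereas $\sqrt{1000}\approx32$.

The hard functions of Theorem 2 are not constructed in the form (5). The theorem shows that a polynomial improvement for (5) by an $m$-direction method must use more structure than the trace bound.

## 5 Conclusions

Under a trace bound on the curvature, the worst-case cost of halving the gap with a deterministic $m$-direction method is $\sqrt{\kappa/m}+\kappa^{1/3}$ iterations, up to logarithms. A window of recent gradients with one momentum vector is thus a nearly optimal use of $m$ directions.

We have not determined the exact logarithmic factors, or the dependence of the lower bound on the target accuracy. Other questions left open are whether the lower bound extends to randomized methods, and whether the upper bound can be attained for all $m$ without subspace minimization.

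## A Proofs

### A.1 Proofs of Theorem 1 and Corollary 1

**I. A potential.** Let $E_k=f(w_k)-f^*+\frac\sigma2\|v_k-w^*\|^2$. Strong convexity gives $E_0\le2(f(w_0)-f^*)$ and $\alpha_k\in[0,1]$.

For $k\ge1$, the gradient $g_k$ is orthogonal to $\operatorname{range}(P_{k-1})$, which contains $w_k$ and $v_k$. Hence $g_k^\top(v_k-w_k)=0$, and this also holds for $k=0$. Expanding the square and using the convexity of $\|\cdot\|^2$, we get

$$\begin{aligned}\frac\sigma2\|v_{k+1}-w^*\|^2&\le(1-\alpha_k)\frac\sigma2\|v_k-w^*\|^2+\alpha_k\Big(\frac\sigma2\|w_k-w^*\|^2-g_k^\top(w_k-w^*)\Big)+\frac{\alpha_k^2\|g_k\|^2}{2\sigma}\\&\le(1-\alpha_k)\frac\sigma2\|v_k-w^*\|^2-\alpha_k\big(f(w_k)-f^*\big)+f(w_k)-f(w_{k+1}).\end{aligned}$$

The second line uses strong convexity and the definition of $\alpha_k$. Therefore

$$E_{k+1}\le(1-\alpha_k)E_k. \tag{6}$$

**II. The weights over a window.** By [19, Theorem 2.1.5], after a linear change of variables,

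$$f(x)-f(w)-\nabla f(w)^\top(x-w)\ge\tfrac12\big\|M^{-1/2}(\nabla f(x)-\nabla f(w))\big\|^2 .$$

Take $x=w_k$ and $w=w_{k+1}$, so that the linear term vanishes. Since $g_{k+1}\perp g_k$, we have $\|g_k-g_{k+1}\|\ge\|g_k\|$. With $q_k=(g_k-g_{k+1})/\|g_k-g_{k+1}\|$, it follows that

$$\alpha_k\ge\sqrt\sigma\,\|M^{-1/2}q_k\|.$$

Gradients whose indices differ by at least $1$ and at most $m-2$ are orthogonal, and $m-2\ge2r-1$. Unless the algorithm has stopped, the matrix $U=[q_k,q_{k+2},\dots,q_{k+2r-2}]$ therefore has orthonormal columns. The sum of the column norms of a matrix is at least the sum of its singular values. Together with eigenvalue interlacing for $U^\top M^{-1}U$, this gives

$$\sum_{i=0}^{r-1}\|M^{-1/2}q_{k+2i}\|\ge\operatorname{tr}\big((U^\top M^{-1}U)^{1/2}\big)\ge\sum_{i=1}^r\lambda_i^{-1/2}.$$

Applying this at $k$ and at $k+1$ shows that any $2r$ consecutive weights sum to at least $2\sum_{i\le r}\sqrt{\sigma/\lambda_i}$. Now (3) follows from (6).

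**III. The trace bound.** Since $\sum_{i\le r}\lambda_i\le\sigma(r+\kappa)$, Jensen's inequality gives

$$\sum_{i\le r}\sqrt{\sigma/\lambda_i}\ge\frac r{\sqrt{1+\kappa/r}}.$$

Substituting into (3) proves the first claim of Corollary 1. For the second, take $r=\min\{\lfloor(m-1)/2\rfloor,\lceil\kappa^{1/3}\rceil\}$. $\square$

### A.2 An interpolation lemma

We need an interpolation that uses only two data points at each location, with bounds independent of the dimension and of the distances between the points.

**Lemma 1** *Let $S\subset\mathbf R^n$ be a nonempty set of at most $K$ points. There are nonnegative $C^\infty$ functions $\varphi_a$, $a\in S$, that sum to one and have the following properties.*

1. *$\varphi_a=1$ near $a$.*
2. *For every $x$ there are $a,a'\in S$ such that all the functions other than $\varphi_a,\varphi_{a'}$ vanish near $x$, and both $\nabla\varphi_a(x)$ and $\nabla\varphi_{a'}(x)$ are multiples of $x-a$.*
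3. *For some $\Lambda=O(K^8)$ depending only on $K$, the operators*
$$\mathcal PF(x)=\sum_a\varphi_a(x)F(a),\qquad\mathcal Jh(x)=\sum_a\varphi_a(x)\big(h(a)+\nabla h(a)^\top(x-a)\big)$$
*satisfy $\operatorname{Lip}(\mathcal PF)\le\Lambda\operatorname{Lip}(F)$ and $\operatorname{Lip}(\nabla\mathcal Jh)\le\Lambda\operatorname{Lip}(\nabla h)$, for every vector-valued $F$ and every differentiable scalar $h$.*

*Proof* The case $|S|=1$ is trivial. Otherwise let $r_i=(4K^2)^{-i}\operatorname{diam}S$.

For each $i\ge1$, start with the closed balls of radius $r_i$ around the points of $S$. Whenever two balls with radii $R\ge R'$ meet, replace them by the ball of radius $R+2R'$ around the center of the first. The new ball contains both. Since $\sqrt{R+2R'}\le\sqrt R+\sqrt{R'}$, the sum of the square roots of the radii does not increase.

We end with disjoint *balls of level $i$*. They are centered in $S$ and have radii in $[r_i,K^2r_i]$. The $r_i$-neighborhood of each point of $S$ lies in one of them. We stop at the first level at which no merging occurs. Level $0$ consists of $\mathbf R^n$, with an arbitrary $a_0\in S$ as its center.

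For a ball of level $i\ge1$ with center $a$ and radius $R$, define its *shell* as

$$\{x:\ R-r_i/2\le\|x-a\|\le R\}.$$

A ball of level $i+1$ is centered in $S$ and has radius at most $r_i/4$. It therefore lies in a ball of level $i$, its *parent*, and misses the parent's shell. Consequently the shells are pairwise disjoint and miss $S$.

For each ball $\mathcal B$ of level $i\ge1$, choose a radial $C^\infty$ cutoff $\chi_{\mathcal B}$ with values in $[0,1]$ that equals $1$ on the part of $\mathcal B$ enclosed by its shell and $0$ outside $\mathcal B$. We can ensure $\|\nabla\chi_{\mathcal B}\|\le C/r_i$ and $\|\nabla^2\chi_{\mathcal B}\|\le C/r_i^2$.

Let $a(\mathcal B)$ and $a'(\mathcal B)$ be the centers of $\mathcal B$ and of its parent. With $\mathbf e_a$ the unit vectors of $\mathbf R^S$, put

$$(\varphi_a)_{a\in S}=\mathbf e_{a_0}+\sum_{\mathcal B}\chi_{\mathcal B}\big(\mathbf e_{a(\mathcal B)}-\mathbf e_{a'(\mathcal B)}\big).$$

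The sum telescopes. Away from the shells it is locally the unit vector of the center of the deepest ball containing $x$. Near the shell of $\mathcal B$ it is $\chi_{\mathcal B}\mathbf e_{a(\mathcal B)}+(1-\chi_{\mathcal B})\mathbf e_{a'(\mathcal B)}$. This proves properties 1 and 2.

Away from the shells, $\mathcal PF$ is locally constant and $\mathcal Jh$ is locally affine. On a shell of level $i$, with centers $a,a'$, both $\|x-a\|$ and $\|a-a'\|$ are at most $4K^4r_i$. Hence the Jacobian of $\mathcal PF$ has norm $O(K^4)\operatorname{Lip}(F)$.

Let $D$ be the difference of the first-order Taylor polynomials of $h$ at $a$ and $a'$. On the shell,

$$|D|=O(K^8r_i^2)\operatorname{Lip}(\nabla h),\qquad\|\nabla D\|=O(K^4r_i)\operatorname{Lip}(\nabla h).$$

The Hessian of $\mathcal Jh$ there is $D\nabla^2\chi_{\mathcal B}+\nabla\chi_{\mathcal B}\nabla D^\top+\nabla D\nabla\chi_{\mathcal B}^\top$, and property 3 follows. $\square$

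### A.3 Proof of Theorem 2

Put

$$\ell=\lfloor\log_2T\rfloor+1,\qquad d=m+8\ell+1,\qquad J=C_2\ell^3,\qquad\theta=\frac1{30T^2},\qquad\gamma=\frac\theta{12J^2}.$$

Two absolute integer constants $C_1,C_2\ge3$ will be fixed, in this order, in Parts IV and V.

**I. The quadratic part.** Let $\mathbf R^n$ be the orthogonal sum of the following blocks, and let $B$ be block diagonal.

- The *signal block* is $\mathbf R^{J+1}$, with coordinates $x_1,\dots,x_{J+1}$. On it, $x^\top Bx=\theta\sum_{i=1}^J(x_i-x_{i+1})^2$.
- The *tag block* is $\mathbf R^T$. On it, $B=0$.
- For each $\tau\in\{1,2,4,\dots,2^{\ell-1}\}$ and each of the $\tau$ Chebyshev nodes $\mu$ of the interval $[0,\tau^{-2}]$, there is a *guard block* of dimension $k_\tau=C_1d\tau\ell$. On it, $B=\mu I$.

Then $\|B\|\le1$, $\operatorname{tr}B\le C_1d\ell^2+2J\theta$, and $n=O(mT^2\ell^2+J)$. Let $y_0$ be the negative of the first unit vector of the signal block, and set

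$$q(x)=\tfrac12x^\top(\gamma I+B)x+y_0^\top x .$$

Suppose that

$$\operatorname{Lip}(\nabla\psi)\le\frac\gamma{2n}. \tag{7}$$

Then $q+\psi$ satisfies Assumption 1 with modulus $\gamma(1-\frac1{2n})$ and matrix $B+\frac\gamma nI$. The ratio of the trace of this matrix to the modulus is at most

$$2\operatorname{tr}B/\gamma+2=O(d\ell^2T^2J^2+J^3)=O(mT^2\ell^9).$$

After rescaling the objective, we may assume that $\sigma$ equals this modulus. For a sufficiently large $C$ in the theorem, every such $q+\psi$ belongs to $\mathcal F(\sigma,\kappa)$.

**II. The perturbation.** Let $\xi_1,\dots,\xi_T$ be independent random vectors. The vector $\xi_t$ is zero on the signal block, equals the $t$th unit vector on the tag block, and is standard Gaussian on the guard blocks. Let $R=2\sqrt{nT}$. We abandon the construction as soon as some $\|\xi_t\|$ exceeds $R$. By Markov's inequality, this has probability at most $1/4$.

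Take $\Lambda$ from Lemma 1 with $K=T+1$, and put $Q=(1+\Lambda)^\ell$. Fix a $C^\infty$ function $\chi$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. There is an absolute $C_0\ge1$ such that, for all $\delta>0$ and all $\xi$, the function $x\mapsto\delta\chi(\|x\|/\delta)\xi^\top x$ has a $C_0\|\xi\|$-Lipschitz gradient. Set

$$\eta=\frac\gamma{2nC_0QR}.$$

For $t\ge1$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and let $t^-=t-2^{\nu(t)}$. The *chain* of $t$ is $t,t^-,(t^-)^-,\dots,0$. For $t\le T$ it has at most $\ell$ positive members, and their values of $\nu$ are distinct. If $s^-\le j<s$, then $s^-$ belongs to the chain of $j$.

We start with $\psi_0=0$. In step $t=1,\dots,T$, the method supplies $P_{t-1}$ and $\mathcal A_{t-1}$. Let $w_t$ minimize $q+\psi_{t-1}$ on $\mathcal A_{t-1}$, and let $\delta_t=\min_{j<t}\|w_t-w_j\|$. Let $\xi_t^\perp$ be the component of $\xi_t$ orthogonal to the direction space of $\mathcal A_{t-1}$. Define

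$$\beta_t(x)=\eta\,\delta_t\,\chi(\|x-w_t\|/\delta_t)\,(\xi_t^\perp)^\top(x-w_t),$$

with $\beta_t=0$ if $\delta_t=0$.

Let $\mathcal P_t,\mathcal J_t$ be the operators of Lemma 1 for the set $\{w_0,\dots,w_t\}$, chosen by a fixed deterministic rule. Put

$$\psi_t=\psi_{t^-}+\mathcal J_t\big(\psi_{t-1}+\beta_t-\psi_{t^-}\big). \tag{8}$$

We answer with $w_t$ and with the value and gradient of $q+\psi_t$ at $w_t$.

We check by induction that each $\psi_t$ satisfies (7), so that the next minimizer exists. The functions $h_t=\psi_t-\psi_{t^-}$ obey

$$h_t=\mathcal J_t\Big(\beta_t+\sum_{0\le i<\nu(t)}h_{t-2^i}\Big),\qquad\nu(t-2^i)=i .$$

Induction gives $\operatorname{Lip}(\nabla h_t)\le\Lambda(1+\Lambda)^{\nu(t)}C_0\eta R$. Summing along the chain of $t$ yields

$$\operatorname{Lip}(\nabla\psi_t)\le QC_0\eta R=\frac\gamma{2n}.$$

By property 1 of Lemma 1, $\psi_t$ and $\psi_{t-1}+\beta_t$ have the same values and gradients at $w_0,\dots,w_t$. Also, $\beta_t$ vanishes near $w_0,\dots,w_{t-1}$. Thus no reported value or gradient is changed later.

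The reported gradient

$$g_t=\nabla(q+\psi_{t-1})(w_t)+\eta\delta_t\xi_t^\perp$$

is orthogonal to the direction space of $\mathcal A_{t-1}$. Hence $w_t$ is also the unique minimizer on $\mathcal A_{t-1}$ of

$$f:=q+\psi_T\in\mathcal F(\sigma,\kappa).$$

All the answers are therefore exact for this single $C^\infty$ function, and the run we have constructed is the run of the method on $f$.

**III. The run as an inexact Krylov process.** Define vector fields by $\iota_0=0$ and

$$\iota_s=\iota_{s^-}+\mathcal P_s(\mathrm{id}-\iota_{s^-})\quad(s\ge1),\qquad V_s=B\iota_s+\nabla\psi_s\quad(s\ge0).$$

The field $\mathrm{id}-\iota_s=(I-\mathcal P_s)(\mathrm{id}-\iota_{s^-})$ vanishes at $w_0,\dots,w_s$. Applying Lemma 1 along the chain of $s$ shows that it is $Q$-Lipschitz. Put

$$u_t=\frac{w_t-\iota_{t-1}(w_t)}{\delta_t},\qquad y_t=Bu_t+\eta\xi_t, \tag{9}$$

with $u_t=0$ if $\delta_t=0$. Then

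$$\|u_t\|\le Q,\qquad\|y_t\|\le2Q. \tag{10}$$

Let $\omega_j=Bw_j+\nabla\psi_j(w_j)$. For $j\le s$ we have $\iota_s(w_j)=w_j$ and $V_s(w_j)=\omega_j$. From (9),

$$\omega_t=V_{t-1}(w_t)+\delta_ty_t-\eta\delta_t(\xi_t-\xi_t^\perp),\qquad g_t=\gamma w_t+y_0+\omega_t. \tag{11}$$

For the analysis, we enlarge the archive. In step $t$ we also store $\omega_t$, and the vectors $\iota_s(w_t)$ and $V_s(w_t)$ for every positive $s$ in the chain of $t-1$. In total, at most $m+2\ell+3\le d$ vectors are stored per step.

*Claim. For each $t$ there is a set $\mathcal R_t$ of at most $d$ vectors stored before step $t$ such that $u_t\in\operatorname{span}\mathcal R_t$, and every vector stored in step $t$ lies in $\operatorname{span}(\mathcal R_t\cup\{y_t\})$.*

To prove the claim, first put $y_0=g_0$ and the columns of $P_{t-1}$ into $\mathcal R_t$. Their span contains $w_t$ and $\xi_t-\xi_t^\perp$.

Now let $s>0$ be in the chain of $t-1$. Let $a,a'\in\{w_0,\dots,w_s\}$ be the two points that Lemma 1 assigns to $x=w_t$, and let $\varphi$ be the corresponding weights. The definition of $\iota_s$ and differentiation of (8) give, for some scalar $\zeta$,

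$$\begin{aligned}\iota_s(w_t)&=\iota_{s^-}(w_t)+\sum_{z\in\{a,a'\}}\varphi_z(w_t)\big(z-\iota_{s^-}(z)\big),\\V_s(w_t)&=V_{s^-}(w_t)+\sum_{z\in\{a,a'\}}\varphi_z(w_t)\big(V_s(z)-V_{s^-}(z)\big)+\zeta\,(w_t-a).\end{aligned} \tag{12}$$

For $z=w_j$ with $j\le s$, each of the four vectors $z$, $V_s(z)$, $\iota_{s^-}(z)$, $V_{s^-}(z)$ is zero or was stored in step $j<t$. Indeed, the first two are $w_j$ and $\omega_j$. So are the last two if $j\le s^-$. If $j>s^-$, then $s^-$ is in the chain of $j-1$, and they were stored in step $j$ unless $s^-=0$, in which case they vanish.

Add these vectors, at most eight for each $s$, to $\mathcal R_t$. Then $|\mathcal R_t|\le d$. Induction along the chain in (12) puts every $\iota_s(w_t)$ and $V_s(w_t)$ in $\operatorname{span}\mathcal R_t$. The claim now follows from (9) and (11).

In particular, all vectors stored up to step $t$ lie in $\operatorname{span}(y_0,\dots,y_t)$. Let $Y=[y_0,\dots,y_T]$. If $x=Y\mathbf c$, then the $t$th tag coordinate of $x$ is $\eta\mathbf c_t$ for $t\ge1$. Using $\|y_0\|=1$ and (10) to bound $\mathbf c_0$, we obtain

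$$\|\mathbf c\|\le\frac{4Q\sqrt T}\eta\,\|Y\mathbf c\|. \tag{13}$$

So the columns of $Y$ are independent, and there is a unique strictly upper triangular matrix $H$, indexed by $0,\dots,T$, with

$$[0,u_1,\dots,u_T]=YH.$$

Put $b=\log(4Q^2T/\eta)$. By (10) and (13), the Frobenius norm of $H$ is at most $e^b$. Since $m\le T$,

$$1\le b=O(\ell^2+\log J), \tag{14}$$

with an implied constant independent of $C_2$.

**IV. Stability on windows.** For each $\tau\in\{1,2,4,\dots,2^{\ell-1}\}$, divide $\{1,\dots,T\}$ into consecutive windows of length $\tau$, the last possibly shorter. Let $H_{\mathcal I}$ be the principal submatrix of $H$ on a window $\mathcal I$. We show that, with positive probability, the construction is completed and

$$\|(I-\mu H_{\mathcal I})^{-1}\|\le e^b \tag{15}$$

for every $\tau$, each of its windows $\mathcal I$, and each of its Chebyshev nodes $\mu$.

Fix such a triple $(\tau,\mathcal I,\mu)$. A hat will denote the component in the guard block of $(\tau,\mu)$. Let $\Xi=[\hat\xi_t]_{t\in\mathcal I}$. For a set $\mathcal O$ of at most $d\tau$ vectors stored before the window, let $\Pi_{\mathcal O}$ project this guard block onto the orthogonal complement of their guard components.

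Condition on the steps before the window. The archive is then fixed, and there are at most $(2+dT)^{d\tau}$ sets $\mathcal O$. The matrix $\Xi$ is still standard Gaussian. For each fixed $\mathcal O$, the matrix $\Pi_{\mathcal O}\Xi$ is, in a basis of the range of $\Pi_{\mathcal O}$, a standard Gaussian matrix with at least $k_\tau-d\tau$ rows and at most $\tau$ columns.

By [5, Theorem II.13], the least singular value of a standard Gaussian $k\times j$ matrix with $k\ge j$ is below $\sqrt k-\sqrt j-s$ with probability at most $e^{-s^2/2}$, for every $s>0$. For large $C_1$, the least singular value of $\Pi_{\mathcal O}\Xi$ is therefore below $1$ with probability at most $e^{-k_\tau/8}$.

There are at most $2T\ell$ triples, and $\log(2+dT)=O(\ell)$. Fix $C_1$ so large that the union bound over all triples and all sets $\mathcal O$ is at most $1/4$. With probability at least $1/2$, the construction is completed and all these least singular values are at least $1$. We fix such an outcome, and with it the function $f$.

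Now take $\mathcal O$ to be the members of $\bigcup_{t\in\mathcal I}\mathcal R_t$ that were stored before the window. By the claim and induction within the window, each $u_t$ with $t\in\mathcal I$ lies in

$$\operatorname{span}\mathcal O+\operatorname{span}\{y_s:s\in\mathcal I,\ s<t\}.$$

The vectors of $\mathcal O$ involve only those $y_s$ that precede the window. By independence of the $y_s$, therefore,

$$u_t-\sum_{s\in\mathcal I}H_{st}y_s\in\operatorname{span}\mathcal O .$$

Let $\hat Y=[\hat y_t]_{t\in\mathcal I}$. Taking guard components in (9) and applying $\Pi_{\mathcal O}$ gives $\Pi_{\mathcal O}\hat Y=\mu\Pi_{\mathcal O}\hat YH_{\mathcal I}+\eta\Pi_{\mathcal O}\Xi$, that is,

$$\Pi_{\mathcal O}\hat Y=\eta\,\Pi_{\mathcal O}\Xi\,(I-\mu H_{\mathcal I})^{-1}.$$

The left side has norm at most $2Q\sqrt T$, and $\Pi_{\mathcal O}\Xi$ has least singular value at least $1$. This proves (15).

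**V. Combining the scales.** Since $H_{\mathcal I}$ is strictly triangular, $(I-\lambda H_{\mathcal I})^{-1}$ is a matrix polynomial in $\lambda$ of degree less than $\tau$. The Lebesgue constant of $\tau$ Chebyshev nodes is at most $1+\frac2\pi\log\tau\le e^b$. Lagrange interpolation and (15) thus give

$$\|(I-\lambda H_{\mathcal I})^{-1}\|\le e^{2b}\qquad\text{for }0\le\lambda\le\tau^{-2}.$$

Given $\lambda\in[0,1]$, choose the largest power of two $\tau\le\min\{T,\lambda^{-1/2}\}$. Its windows, together with $\{0\}$, divide the indices into $p\le4+2T\sqrt\lambda$ blocks.

Write $I-\lambda H=D-\lambda H'$, where $D$ is block diagonal and $H'$ is strictly block upper triangular. Then $\|D^{-1}\|\le e^{2b}$ and $\|H'\|\le e^b$, so

$$\|(I-\lambda H)^{-1}\|=\Big\|\sum_{i<p}(\lambda D^{-1}H')^iD^{-1}\Big\|\le e^{3b(4+2T\sqrt\lambda)}. \tag{16}$$

For $\lambda>1$, the finite Neumann series gives

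$$\|(I-\lambda H)^{-1}\|\le2(\lambda e^b)^T. \tag{17}$$

Let $x=Y\mathbf c$ be a unit vector, and consider the polynomial

$$\pi_x(\lambda)=\mathbf e_0^\top(I-\lambda H)^{-1}\mathbf c=\sum_i(\mathbf e_0^\top H^i\mathbf c)\,\lambda^i,$$

where $\mathbf e_0$ is the unit vector of index $0$. Define $G(s)=s$ on $[0,1]$ and $G(s)=1+\log s$ for $s>1$. By (13), (16), and (17),

$$\log|\pi_x(s^2)|\le Cb\,\big(1+TG(|s|)\big)\qquad\text{for all real }s. \tag{18}$$

Every nonzero polynomial $F$ satisfies the Poisson inequality

$$\log|F(z)|\le\frac1\pi\int_{\mathbf R}\frac{\operatorname{Im}z}{|s-z|^2}\log|F(s)|\,ds\qquad(\operatorname{Im}z>0).$$

Indeed, for each linear factor the integral is the logarithm of the larger of the distances from $z$ to the root and to its conjugate.

Let $|z|\le1/T$ and $h=\operatorname{Im}z>0$. The function $G$ is $1$-Lipschitz, so $G(|s|)\le1/T+G(|s-\operatorname{Re}z|)$. Moreover,

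$$\int_{\mathbf R}\frac{h\,G(|s|)}{s^2+h^2}\,ds=O\big(h\log(e/h)\big)=O(\ell/T).$$

If $\pi_x\neq0$, the Poisson inequality for $F(z)=\pi_x(z^2)$ and (18) give $\log|\pi_x(z^2)|\le Cb\ell$. By continuity, this bound holds for $\pi_x$ on the whole disc $|\lambda|\le T^{-2}$.

By (14), we can fix $C_2$ so large that $Cb\ell\le J$. Cauchy's estimates and homogeneity then show that, for every $x=Y\mathbf c$,

$$|\mathbf e_0^\top H^i\mathbf c|\le e^JT^{2i}\|x\|\qquad(i\ge0). \tag{19}$$

**VI. The remaining gap.** Let $Y_{\rm s}$ and $B_{\rm s}$ be the signal parts of $Y$ and $B$. The vectors $\xi_t$ have no signal part, so (9) gives

$$Y_{\rm s}=y_0\mathbf e_0^\top+B_{\rm s}Y_{\rm s}H.$$

Iterating this identity, the signal part of $x=Y\mathbf c$ is

$$\sum_i(\mathbf e_0^\top H^i\mathbf c)\,B_{\rm s}^iy_0 .$$

Since $B_{\rm s}$ is tridiagonal, coordinate $J+1$ of $B_{\rm s}^iy_0$ vanishes for $i<J$. Also $\|B_{\rm s}\|\le4\theta\le e^{-2}T^{-2}$. Hence (19) yields

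$$|x_{J+1}|\le\sum_{i\ge J}e^{J-2i}\|x\|\le2e^{-J}\|x\|. \tag{20}$$

The function $\psi_T$ and its gradient vanish at $0$, so (7) gives $|\psi_T(x)|\le\gamma\|x\|^2/4$. Write $\Delta=x_1-x_{J+1}$. The Cauchy–Schwarz inequality and (20) show that, for every $x\in\operatorname{range}(Y)$,

$$f(x)\ge\frac\theta{2J}\Delta^2-\Delta+\frac\gamma4\|x\|^2-2e^{-J}\|x\|\ge-\frac1{24\gamma J}-\frac{4e^{-2J}}\gamma>-\frac1{6\gamma(J+1)}. \tag{21}$$

The last step uses $J\ge3$.

On the other hand, consider the vector whose signal coordinates all equal $a$ and whose other coordinates vanish. Its objective value is at most $\frac34\gamma(J+1)a^2-a$. Minimizing over $a$ gives

$$f^*\le-\frac1{3\gamma(J+1)}. \tag{22}$$

Thus $f(x)>f^*/2$ on $\operatorname{range}(Y)$, which contains $g_0,\dots,g_T$. Since $f(w_0)=0$, this is (4). $\square$

### A.4 Proofs of Theorem 3 and Corollary 2

The upper bound in (2) is Corollary 1 with $\epsilon=1/2$. We prove the lower bound for every $m\ge1$, even when the output after $T\ge1$ iterations may be any point of $\operatorname{span}(g_0,\dots,g_T)$.

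First take the quadratic $q$ of Sect. A.3 on the signal block alone, with $J=T+1$. It has $\operatorname{tr}B/\gamma=24J^3$. By tridiagonality, coordinate $J+1$ of each of $g_0,\dots,g_T$ vanishes. On their span, $q\ge-1/(24\gamma J)$, while its minimum satisfies (22). The gap is therefore not halved. A successful method must have $24(T+1)^3>\kappa$, and so

$$T\ge\kappa^{1/3}/6. \tag{23}$$

If $m>T$, then (23) gives $\sqrt{\kappa/m}=O(T)$. If $m\le T$, Theorem 2 gives $\kappa<CmT^2\log^9(2T)$. In that case either $T>\kappa$ or $\log(2T)=O(\log\kappa)$. In all cases,

$$T\ge c\,\frac{\sqrt{\kappa/m}}{\log^5\kappa}. \tag{24}$$

Together, (23) and (24) prove Theorem 3.

For Corollary 2, divide the vector operations between consecutive evaluations into batches of $\lceil W/T\rceil$ operations, the last of each group possibly shorter. There are at most $2T$ batches before the final evaluation. Each can be carried out in one iteration of Definition 1, with a dummy query at $0$ and $m=2\lceil W/T\rceil+1$.

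This gives an $m$-direction method with at most $3T$ iterations, whose gradients span a space containing the original output. Applying (24) and $m\le3(T+W)/T$ completes the proof. $\square$
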